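# The Shortest Messages for Linear Time-Invariant Distributed Least Squares over Switching Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mou, Liu and Morse showed how $m$ agents, each knowing one block row $[A_i\;\,b_i]$ of $[A\;\,b]$, can find the least squares solution $x^*\in\mathbb R^n$ of $Ax=b$ over switching directed graphs. Each agent broadcasts $mn$ numbers per step, and the reduction of this amount was left open. This paper settles the question for linear algorithms whose gains vary only with an agent's current set of neighbors. Let $m\ge3$, let $A$ have full column rank, and let $r=\sum_i\operatorname{rank}A_i$.

If receivers do not distinguish among senders, convergence on all sequences of strongly connected graphs requires messages of length $r$, whatever the finite memory, initialization and convergence rate. When every $A_i$ has full column rank, the Mou–Liu–Morse algorithm is therefore exactly optimal in this class. If senders are identified and convergence is uniform over graph sequences, the least length is exactly $r-\min_i\operatorname{rank}A_i$. In the full rank case this is $(m-1)n$, and a new exponentially convergent algorithm attains it, given a common lower bound on the singular values of the $A_i$.

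The bound $(m-1)n$ extends to smooth nonlinear algorithms with a uniformly exponentially stable, graph-independent equilibrium, provided every agent has a nonzero residual. On an unknown fixed directed graph, linear time-invariant algorithms still need length at least $(r-7n)/4$.

**Index Terms:** Distributed algorithms; least squares; lower bounds.

## I. Introduction

A network can solve a consistent linear equation in $n$ unknowns by exchanging $n$-vectors, even if its links are one-way and change unpredictably [1]. Inconsistent equations appear to be much more expensive. The least squares algorithm in [1] enlarges each message to $mn$ numbers, where $m$ is the number of agents. Its authors list this growth as a shortcoming and pose its reduction as an open problem.

The growth could be a by-product of their construction, or it could be forced by the communication model. We show that for linear time-invariant algorithms it is forced, and we determine the exact cost.

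## II. The Problem

There are $m\ge3$ agents. Agent $i$ holds a pair $(A_i,b_i)$, and the stacked matrix $A$ has $n$ linearly independent columns. Every agent is to compute

$$x^*=(A'A)^{-1}A'b=\sum_{i=1}^mF_ib_i,\qquad F_i=(A'A)^{-1}A_i'.$$

Put $r_i=\operatorname{rank}F_i=\operatorname{rank}A_i$, $r=\sum_ir_i$ and $r_{\min}=\min_ir_i$. The least squares section of [1] assumes that all $r_i=n$, which we call the *full rank case*. Distributed averaging is the instance $A_i=I$.

At time $t=0,1,\ldots$ each agent broadcasts a message without knowing who will receive it. Agent $i$ hears the agents in its neighbor set $\mathcal N_i(t)$, which contains $i$. The neighbor graph $\mathbb N(t)$ has an arc from $j$ to $i$ when $j\in\mathcal N_i(t)$.

By a *linear algorithm* we mean a system

$$w_i(0)=J_ib_i,\qquad y_i(t)=C_iw_i(t),\qquad x_i(t)=D_iw_i(t),\tag{1}$$

$$w_i(t+1)=W_i^{\mathcal N}w_i(t)+\sum_{j\in\mathcal N\setminus\{i\}}H_{ij}^{\mathcal N}y_j(t),\qquad \mathcal N=\mathcal N_i(t).\tag{2}$$

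Here $x_i$ is agent $i$'s estimate and $y_i\in\mathbb R^{d_i}$ is its message. The state $w_i$ may have any finite dimension, so it can hold $b_i$ and old messages. The matrices may depend on $m$ and on all of $A$, but they depend on time only through $\mathcal N_i(t)$. We call the algorithm

- *sender-blind* if $W_i^{\mathcal N}$ and $H_{ij}^{\mathcal N}$ depend only on $i$ and the size of $\mathcal N$;
- *correct* if all $x_i(t)\to x^*$ for every $b$ and every sequence of strongly connected graphs;
- *uniformly correct* if, in addition, $|x_i(t)-x^*|\le\epsilon(t)|b|$, where $\epsilon(t)\to0$ does not depend on $b$ or on the sequence.

States and messages are not required to converge, or even to stay bounded. The least squares algorithm of [1], initialized with minimum norm solutions of the local equations, is sender-blind and uniformly correct, with $d_i=mn$. The problem is to find how small the $d_i$ can be.

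In the full rank case our results are as follows.

1. Correct sender-blind algorithms need length $mn$, so the length in [1] cannot be lowered by even one (Theorem 1).
2. Uniformly correct algorithms that identify senders need length $(m-1)n$, and this is enough (Theorems 2 and 3).
3. A periodic schedule cannot reduce the total sent per period below these values (Corollary 2).
4. The bound $(m-1)n$ also holds for a class of smooth stable nonlinear algorithms, even without the full rank assumption (Theorem 4).
5. Holding the directed graph fixed saves linear algorithms at most a factor of about four for large $m$ (Theorem 5).

Liu, Morse, Nedić and Başar [2] reviewed the available least squares methods and observed that none converges exponentially on time-varying directed graphs with messages of length $n$. Messages of length $O(n)$ do suffice when links are bidirectional or out-degrees are known [3], [4].

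Without such knowledge, averages of $n$-vectors can be computed with messages of length $O(m+n)$, by the methods of Topley and Krishnamurthy [5] and of Liang, Song and Yuan [6]. These methods multiply data by weights that are themselves transmitted, so they are not of the form (2). They also rely on an exact initialization, which places them outside Theorem 4. They show that a bound of order $mn$ needs some restriction on the algorithm.

The earlier lower bounds we know concern other questions. Olshevsky and Tsitsiklis [7] bound the convergence time of averaging. Hendrickx and Tsitsiklis [8] rule out averaging by anonymous broadcasting agents, whereas our agents know their labels. Closest in form is the theorem of Ryu [9] and of Malitsky and Tam [10]: a splitting method that uses the resolvent of each of $m$ monotone operators once per iteration must store $m-1$ vectors. That is a bound on the memory of the whole iteration. The bounds here apply to the message of each single agent, and they hold for a single known matrix $A$.

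## III. The Algorithm

We first describe the algorithm with messages of length $(m-1)n$. Suppose the agents share a number $\beta>0$ such that

$$A_i'A_i-(m-1)\beta I\ \text{ is positive definite for every } i.\tag{3}$$

Put $c_i=A_i'b_i$, $B_i=A_i'A_i+\beta I$ and $\eta=m\beta$. Then (3) says that $B_i-\eta I$ is positive definite.

The message of [1] represents $x^*$ together with the vectors $c_k-A_k'A_kx^*$, which sum to zero. The idea is to fold $x^*$ into these vectors in a way that depends on the sender. Let

$$\mathcal H=\Big\{h=(h^1,\ldots,h^m):h^k\in\mathbb R^n,\ \sum_kh^k=0\Big\},$$

a space of dimension $(m-1)n$. Agent $j$'s message is meant to approach the point $\bar h_j$ with blocks

$$\bar h_j^k=c_k-B_kx^*+\eta\,\delta_{jk}x^*.\tag{4}$$

The normal equations give $\bar h_j\in\mathcal H$. Any agent $i\ne j$ can recover $x^*$ from the $i$th block of $\bar h_j$ by using its own data. It can then turn $\bar h_j$ into $\bar h_i$ by moving $\eta x^*$ from block $j$ to block $i$.

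Accordingly, agent $i$ keeps and broadcasts a vector $h_i\in\mathcal H$. It applies this conversion to each message it receives and averages the results:

$$h_i(t+1)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}\Big(h_j(t)+\eta\,(u_i-u_j)\otimes B_i^{-1}\big(c_i-h_j^i(t)\big)\Big),\tag{5}$$

$$x_i(t)=(B_i-\eta I)^{-1}\big(c_i-h_i^i(t)\big).\tag{6}$$

Here $u_i$ is the $i$th unit vector in $\mathbb R^m$. Agent $i$ uses only its own data, $m$, $\beta$, and the labels of itself and its current neighbors.

## IV. Organization

Section V states the results for switching graphs, and Section VI proves them. Sections VII and VIII treat nonlinear algorithms and fixed graphs.

The lower bounds for switching graphs rest on one feature of directed networks: one agent's neighbors can be changed without changing anyone else's. This forces the space of reachable states to be a product of local spaces. A linear algorithm therefore gains nothing from a network-wide invariant set up at time zero, such as the one used in gradient tracking [4]. Proposition 1 turns this observation into a normal form.

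Two familiar ideas then finish the proofs. One is to splice locally indistinguishable configurations, as in lower bounds for silent stabilization and proof labeling [11], [12]. The other is to count modes at $1$, as in the internal model principle [13]. The convergence proof for (5) combines a dissipation identity with the route argument of [1].

### A. Notation

A prime denotes transposition, $|\cdot|$ is the Euclidean norm or the size of a set, and $\mathbf m=\{1,\ldots,m\}$. The set of strongly connected graphs on $\mathbf m$ with self-arcs is $\mathcal G$. A *ring* is a directed cycle through all vertices, together with the self-arcs.

The state space of agent $i$ is $\mathcal W_i$, regarded as a subspace of $\mathcal W=\bigoplus_i\mathcal W_i$. When the neighbor graph is $\mathbb G$, (2) is written $w(t+1)=M_{\mathbb G}w(t)$. A *trajectory* is a solution for some sequence of graphs in $\mathcal G$.

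## V. Switching Neighbor Graphs

The first result shows that the least squares algorithm of [1] is optimal among sender-blind linear algorithms.

**Theorem 1.** *In every correct sender-blind linear algorithm, $d_j\ge r$ for all $j$. In the full rank case, $d_j\ge mn$.*

In particular, such an algorithm cannot average $m$ scalars with messages shorter than the list of all $m$ of them. Knowing who sent a message saves very little.

**Theorem 2.** *In every uniformly correct linear algorithm, $d_j\ge r-r_i$ for all $i\ne j$. In the full rank case, $d_j\ge(m-1)n$.*

The matching algorithm works on the larger class of graph sequences considered in [1]. A sequence is *repeatedly jointly strongly connected* if, from some time on, it divides into consecutive windows of a common length $l$, over each of which the union of the graphs is strongly connected. Since all graphs have self-arcs, this agrees with the definition by composition in [1].

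**Theorem 3.** *Suppose (3) holds. For every repeatedly jointly strongly connected sequence and all initial values $h_i(0)\in\mathcal H$, the estimates produced by (5) and (6) converge to $x^*$ exponentially fast. With $h_i(0)=0$, this is a uniformly correct linear algorithm with messages of length $(m-1)n$.*

Since the gains in (2) may be designed from $A$, both lower bounds are exact for every $A$.

**Corollary 1.** *The least value of $\max_jd_j$ is $r$ among correct sender-blind linear algorithms. It is $r-r_{\min}$ among uniformly correct linear algorithms.*

A shared clock lets a long message be sent in pieces, but a periodic schedule saves nothing over a full period.

**Corollary 2.** *Suppose the matrices in (1) and (2) may also depend on $t$ modulo $T$, and agent $j$ sends $d_j(t)$ numbers at time $t$. Then Theorems 1 and 2 hold with $d_j(0)+\cdots+d_j(T-1)$ in place of $d_j$.*

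## VI. Analysis

The lower bound proofs use nothing about the $F_i$ except their ranks. They depend on the following normal form, which is justified in §VI-C.

**Proposition 1.** *From any correct linear algorithm one can obtain a system of the form (2), with outputs $y_i=C_iw_i$ and $x_i=D_iw_i$ and with message spaces $\mathcal Y_i$ of dimension at most $d_i$, which has the following properties.*

1. *There are surjective linear maps $S_i:\mathcal W_i\to\operatorname{im}F_i$ such that each $S_iw_i(t)$ is constant along every trajectory. Write $Sw=(S_1w_1,\ldots,S_mw_m)$.*
2. *Along every trajectory, from every initial state in $\mathcal W$, each $x_i(t)$ converges to $\sum_kS_kw_k(0)$.*
3. *There is a subspace $\mathcal Z$, invariant under all $M_{\mathbb G}$, $\mathbb G\in\mathcal G$, on which these maps all equal one map $M$. Moreover $\dim S\mathcal Z=r$, and $D_iw_i=\sum_kS_kw_k$ for all $w\in\mathcal Z$ and all $i$.*
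4. *If the algorithm is uniformly correct, then for each $\mathbb G\in\mathcal G$ the map induced by $M_{\mathbb G}$ on $\mathcal W/\mathcal Z$ has no eigenvalue at $1$.*
5. *If the algorithm is sender-blind, then $W_i^{\{i,j\}}$ is the same map $W_i$ for all $j\ne i$.*

We also need a way to count dimensions when messages are not constant.

**Lemma 1.** *Let $M$ be a linear map of a finite-dimensional space $\mathcal P$ into itself, and let $S$ and $Y$ be linear maps on $\mathcal P$. Suppose that $SM=S$, and that $Sw=0$ whenever $YM^tw=0$ for all $t\ge0$. Then $\dim S\mathcal P\le\dim\mathcal K$, where*

$$\mathcal K=\{Yw:\ w\in\mathcal P,\ YM^tw=Yw\text{ for all }t\ge0\}.$$

**Proof of Lemma 1:** The maps $M$, $S$ and $Y$ all pass to the quotient of $\mathcal P$ by $\bigcap_t\ker YM^t$, so we may assume that this intersection is zero. Then $Y$ maps $\ker(M-I)$ injectively into $\mathcal K$. Since $S(M-I)=0$, the rank of $S$ is at most the codimension of $\operatorname{im}(M-I)$, which equals $\dim\ker(M-I)$. ∎

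### A. Long Messages are Necessary

We work in the normal form. For $w\in\mathcal Z$, write $w(t)=M^tw$ and $y_k(t)=C_kw_k(t)$. Every neighbor set with at least two members occurs in some graph of $\mathcal G$. By property 3, $w(t)$ therefore satisfies (2) for every such neighbor set at once.

**Proof of Theorem 1:** Fix $j$, and let $w\in\mathcal Z$ satisfy $y_j(t)=0$ for all $t$. We show that $Sw=0$. Lemma 1, with $\mathcal P=\mathcal Z$ and $Yw=C_jw_j$, then gives $r\le d_j$.

For $i\ne j$, equation (2) with $\mathcal N=\{i,j\}$ gives

$$w_i(t+1)=W_iw_i(t).\tag{7}$$

Comparing this with (2) for $\mathcal N=\{i,k\}$, and using property 5, we obtain

$$H_{ik}^{\{i,k\}}y_k(t)=0\qquad(i\ne j,\ k\ne i).\tag{8}$$

Now fix $k\ne j$. Choose $i\notin\{j,k\}$ and a ring containing the arc from $k$ to $i$. Give agent $k$ the state $w_k(t)$, and give every other agent the state zero. This is a trajectory on the ring. Indeed, agent $k$ receives zero and obeys (7), agent $i$ is unaffected by agent $k$ because of (8), and all the others receive zero.

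By property 2, all estimates on this trajectory converge to $S_kw_k$. Agent $j$'s estimate is zero, so $S_kw_k=0$. By properties 1 and 3, agent $k$'s estimate is the constant $\sum_sS_sw_s$, so this sum is zero too. Since $k\ne j$ was arbitrary, it follows that $S_jw_j=0$ as well. Hence $Sw=0$. ∎

**Proof of Theorem 2:** Fix $i\ne j$ and a graph $\mathbb G\in\mathcal G$ in which $\mathcal N_i=\{i,j\}$. Write $W=W_i^{\{i,j\}}$ and $H=H_{ij}^{\{i,j\}}$, and set

$$\mathcal C=\sum_{t\ge0}W^t\operatorname{im}H,\qquad\mathcal V=\{w\in\mathcal W:w_i\in\mathcal C\},\qquad\mathcal P=\mathcal V\cap\mathcal Z.$$

Both $\mathcal V$ and $\mathcal P$ are invariant under $M_{\mathbb G}$. The space $\mathcal V/\mathcal P$ embeds in $\mathcal W/\mathcal Z$, so by property 4 the map $M_{\mathbb G}-I$ is invertible on it. Thus $\mathcal V=\mathcal P+(M_{\mathbb G}-I)\mathcal V$, and so $S\mathcal P=S\mathcal V$. Since $\mathcal V$ contains $\mathcal W_k$ for every $k\ne i$,

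$$\dim S\mathcal P\ge r-r_i.\tag{9}$$

We will apply Lemma 1 on $\mathcal P$ with $Yw=(w_i,C_jw_j)$. To check its hypothesis, let $w\in\mathcal P$ satisfy $w_i(t)=0$ and $y_j(t)=0$ for all $t$. Take any set $\mathcal I\subset\mathbf m$ that contains $j$ but not $i$. Form a ring that runs through $\mathcal I$, ending at $j$, and then through the complement of $\mathcal I$, ending at $i$.

The only two arcs between $\mathcal I$ and its complement leave $j$ and $i$, and along $w(t)$ both carry the message zero. Replacing the states outside $\mathcal I$ by zero therefore gives another trajectory on this ring. Agent $i$'s estimate on it is zero, so property 2 gives

$$\sum_{k\in\mathcal I}S_kw_k=0.$$

Taking $\mathcal I=\{j\}$ and then $\mathcal I=\{j,k\}$ shows that $S_kw_k=0$ for all $k\ne i$. Also $w_i=0$. Hence $Sw=0$, as required.

It remains to bound $\mathcal K$. Each of its members is a pair $(v,y)\in\mathcal C\times\mathcal Y_j$ with $(W-I)v+Hy=0$. The map $(v,y)\mapsto(W-I)v+Hy$ sends $\mathcal C\times\mathcal Y_j$ onto $\mathcal C$, because

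$$W^tH=H+(W-I)(I+W+\cdots+W^{t-1})H.$$

Its kernel therefore has dimension $\dim\mathcal Y_j\le d_j$. Lemma 1 and (9) give $r-r_i\le d_j$. ∎

**Proof of Corollary 2:** We use the standard cyclic reformulation of a periodic system. Give each agent $T$ registers, indexed modulo $T$. Register $0$ starts at $J_ib_i$ and the others start at zero. At every step, register $s$ produces a message, an estimate and a new state using the matrices of phase $s$, and the new state is written into register $s+1$. The agent broadcasts all $T$ messages and outputs the sum of the $T$ estimates.

At time $t$, register $t\bmod T$ holds the original state and the other registers are zero. We thus have a linear algorithm with the same estimates and with message length $\sum_{s=0}^{T-1}d_j(s)$. It is sender-blind if the periodic algorithm is. ∎

### B. The Lower Bounds are Attained

By (4), $B_i^{-1}(c_i-\bar h_j^i)=x^*$ for $i\ne j$. Hence every summand in (5) equals $\bar h_i$ when $h_j=\bar h_j$. The errors $e_i=h_i-\bar h_i\in\mathcal H$ therefore satisfy

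$$e_i(t+1)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}L_{ij}e_j(t),\qquad L_{ij}h=h-\eta\,(u_i-u_j)\otimes B_i^{-1}h^i.\tag{10}$$

Note that $L_{ii}=I$. We measure each agent's error in a different norm. For $h\in\mathcal H$, define the *potentials of $h$ at $j$* to be the vectors $p^1,\ldots,p^m$ with

$$h^k=(B_k-\eta\,\delta_{jk}I)\,p^k,$$

and put $\|h\|_j^2=\sum_k(p^k)'h^k$. By (3), $\|\cdot\|_j$ is a norm.

**Lemma 2.** *For any labels $i_0,\ldots,i_q$ and any nonzero $h\in\mathcal H$,*

$$\|L_{i_qi_{q-1}}\cdots L_{i_1i_0}h\|_{i_q}\le\|h\|_{i_0}.$$

*The inequality is strict if every label in $\mathbf m$ occurs among $i_0,\ldots,i_q$.*

**Proof of Lemma 2:** Let $i\ne j$, let $p^k$ be the potentials of $h$ at $j$, and put $v=p^i-p^j$. The map $L_{ij}$ changes only blocks $i$ and $j$, which become

$$(B_i-\eta I)p^i\qquad\text{and}\qquad B_jp^j+\eta v.$$

So the potentials of $L_{ij}h$ at $i$ are those of $h$ at $j$, except that $p^j$ becomes $p^j+\eta B_j^{-1}v$. It follows that

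$$\begin{aligned}\|L_{ij}h\|_i^2-\|h\|_j^2&=-\eta|p^i|^2+\eta|p^j|^2+2\eta\,v'p^j+\eta^2v'B_j^{-1}v\\&=-\eta\,v'(I-\eta B_j^{-1})v.\end{aligned}$$

The matrix $I-\eta B_j^{-1}$ is positive definite by (3). Thus the norm does not increase. If it stays the same, then $p^i=p^j$ and no potential changes.

Suppose equality holds along a sequence containing every label. Then all potentials of $h$ at $i_0$ equal one vector $p$, and

$$0=\sum_kh^k=\Big(\sum_kB_k-\eta I\Big)p=A'Ap.$$

Hence $p=0$, and so $h=0$, a contradiction. ∎

**Proof of Theorem 3:** By (10) and Lemma 2, $V(t)=\max_i\|e_i(t)\|_i$ is nonincreasing. Let $l$ be the window length, let $t$ be the start of a window, and put $q=(m-1)^2l$. Following [1], call $i_0,\ldots,i_q$ a *route* if $i_{s-1}\in\mathcal N_{i_s}(t+s-1)$ for each $s$.

Iterating (10) expresses $e_i(t+q)$ as a convex combination of the vectors

$$L_{i_qi_{q-1}}\cdots L_{i_1i_0}e_{i_0}(t),$$

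one for each route ending at $i$. Every weight is at least $m^{-q}$.

The set of vertices reachable from a given vertex grows during each window until it is all of $\mathbf m$. A route can therefore pass from any vertex to any other in $m-1$ windows. Joining $m-1$ such passages gives a route that visits every vertex and ends at $i$.

There are finitely many sequences of $q+1$ labels that contain every label. By Lemma 2 and compactness of the unit sphere, the corresponding products all have induced norm at most some $\rho<1$. Consequently

$$V(t+q)\le\big(1-(1-\rho)m^{-q}\big)V(t).$$

By (4) and (6), $x_i-x^*=-(B_i-\eta I)^{-1}e_i^i$, so the estimates converge exponentially.

For sequences in $\mathcal G$ we may take $l=1$, with windows starting at time zero. The contraction factor is then independent of the sequence. If $h_i(0)=0$, then $V(0)$ is at most a constant times $|b|$, and uniform correctness follows. ∎

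**Proof of Corollary 1:** The lower bounds are Theorems 1 and 2. For the upper bounds, let $\sigma_k\in\mathbb R^{r_k}$ be the coordinates of $F_kb_k$ in a fixed basis of $\operatorname{im}F_k$. It suffices for every agent to learn every $\sigma_k$.

Let each agent keep an estimate of $(\sigma_1,\ldots,\sigma_m)$, hold its own block at the true value, and replace the other blocks by their averages over its neighbors. The largest error in each block shrinks by a factor of at most $1-m^{1-m}$ every $m-1$ steps. This flooding algorithm is sender-blind and uniformly correct, and its messages have length $r$.

To obtain length $r-r_{\min}$, flood all but the first $r_{\min}$ coordinates of each $\sigma_k$. Treat those first coordinates as the vectors $c_k$ in (5) and (6), with every $A_k$ replaced by the identity of size $r_{\min}$ and with $\beta=1/m$. By (4), each $c_k$ is a fixed linear function of the limits of $h_i$ and $x_i$. The total length is $(r-mr_{\min})+(m-1)r_{\min}=r-r_{\min}$. ∎

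### C. Justification for Proposition 1

Call a subspace of $\mathcal W$ *invariant* if it is invariant under $M_{\mathbb G}$ for all $\mathbb G\in\mathcal G$. For a subspace $\mathcal V$, put

$$\mathcal V^\circ=\bigoplus_i(\mathcal V\cap\mathcal W_i).$$

Let $\mathbb K$ denote the complete graph.

**Lemma 3.** *If $\mathcal V$ is invariant, then $(M_{\mathbb G}-M_{\mathbb K})\mathcal V\subset\mathcal V^\circ$ for every $\mathbb G\in\mathcal G$, and $\mathcal V^\circ$ is invariant.*

**Proof of Lemma 3:** Let $\mathbb G_i$ be the graph in which agent $i$ has the same neighbors as in $\mathbb G$ and every other agent hears everyone. It contains $\mathbb G$, so it belongs to $\mathcal G$. For $v\in\mathcal V$, the vector $(M_{\mathbb G_i}-M_{\mathbb K})v$ lies in $\mathcal V$, and it is exactly the $\mathcal W_i$ component of $(M_{\mathbb G}-M_{\mathbb K})v$. This proves the first assertion.

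Now let $v\in\mathcal V\cap\mathcal W_j$ and $i\ne j$. Let $\mathbb G$ be $\mathbb K$ without the arc from $j$ to $i$. Since $m\ge3$, $\mathbb G\in\mathcal G$. The $\mathcal W_i$ component of $M_{\mathbb G}v$ is zero, so by the first assertion the $\mathcal W_i$ component of $M_{\mathbb K}v$ lies in $\mathcal V$.

This holds for every $i\ne j$. Since $M_{\mathbb K}v\in\mathcal V$, its $\mathcal W_j$ component lies in $\mathcal V$ too. Thus $M_{\mathbb K}\mathcal V^\circ\subset\mathcal V^\circ$, and the first assertion extends this inclusion to every graph in $\mathcal G$. ∎

**Proof of Proposition 1:** Append the constant $F_ib_i\in\operatorname{im}F_i$ to agent $i$'s state, and let $S_i$ read it off. Define the error map

$$Ew=\Big(D_iw_i-\sum_kS_kw_k\Big)_{i\in\mathbf m}.$$

Below, $\Phi$ ranges over finite products of the maps $M_{\mathbb G}$, $\mathbb G\in\mathcal G$, including the empty product.

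*Step 1: Restriction to reachable states.* Let $\mathcal R$ be the span of all vectors $\Phi w(0)$, where $w(0)$ is the prescribed initial state for some $b$. This is the smallest invariant subspace containing the prescribed initial states.

Each such initial state is a sum of prescribed initial states supported on single agents, so it lies in $\mathcal R^\circ$. By Lemma 3, $\mathcal R^\circ$ is invariant. Therefore $\mathcal R=\mathcal R^\circ=\bigoplus_i\mathcal R_i$, where $\mathcal R_i=\mathcal R\cap\mathcal W_i$.

A trajectory starting at $\Phi w(0)$ is the tail of a properly initialized one, so $Ew(t)\to0$ along it. By linearity the same is true from every state in $\mathcal R$. If the algorithm is uniformly correct, then for each starting state this convergence is uniform over graph sequences.

*Step 2: States that never produce an error.* Let

$$\mathcal Z=\{w\in\mathcal R:E\Phi w=0\text{ for all }\Phi\}.$$

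This subspace is invariant. By finite dimensionality, finitely many products $\Phi_1,\ldots,\Phi_N$ suffice to define it. Then $\nu(w)=\max_s|E\Phi_sw|$ induces a norm on $\mathcal R/\mathcal Z$.

We claim that $S\mathcal Z=S\mathcal R$, which is $\bigoplus_k\operatorname{im}F_k$. Suppose instead that $\sigma\in S\mathcal R\setminus S\mathcal Z$. The affine set $\{w\in\mathcal R:Sw=\sigma\}$ misses $\mathcal Z$, so its image in $\mathcal R/\mathcal Z$ is an affine set not containing zero. Hence $\nu\ge\delta$ on it, for some $\delta>0$.

Trajectories cannot leave this affine set. From any of its points, take one step with $\mathbb K$ and then apply a product $\Phi_s$ that makes the error at least $\delta$. Repeating this forever gives a trajectory whose error does not tend to zero, contrary to Step 1. The claim follows.

If the algorithm is uniformly correct, Step 1 also gives $\nu(M_{\mathbb G}^tw)\to0$ for all $w\in\mathcal R$ and $\mathbb G\in\mathcal G$. In that case $M_{\mathbb G}$ has no eigenvalue at $1$ on $\mathcal R/\mathcal Z$.

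*Step 3: Removal of local states that have no effect.* Put $\mathcal Z_i=\mathcal Z\cap\mathcal W_i$, and let $v\in\mathcal Z_i$. The component of $Ev=0$ at an agent other than $i$ gives $S_iv=0$. The component at $i$ then gives $D_iv=0$.

Take $\mathcal R_i/\mathcal Z_i$ as the new state space of agent $i$, and $\mathcal Y_i=C_i\mathcal R_i/C_i\mathcal Z_i$ as its message space. The spaces $\bigoplus_i\mathcal R_i$ and $\mathcal Z^\circ=\bigoplus_i\mathcal Z_i$ are both invariant, the second by Lemma 3. So for every neighbor set occurring in $\mathcal G$, the map $W_i^{\mathcal N}$ preserves $\mathcal R_i$ and $\mathcal Z_i$, and

$$H_{ij}^{\mathcal N}C_j\mathcal R_j\subset\mathcal R_i,\qquad H_{ij}^{\mathcal N}C_j\mathcal Z_j\subset\mathcal Z_i.$$

All the local maps therefore pass to the new spaces.

Properties 1 and 5 are inherited, and property 2 follows from Step 1. Take $\mathcal Z/\mathcal Z^\circ$ as the subspace in property 3. By Lemma 3, every $M_{\mathbb G}$ agrees with $M_{\mathbb K}$ on it. The rest of property 3, and property 4, follow from Step 2. ∎

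## VII. Nonlinear Algorithms

We now let the matrices $A_i$ be private and the rules nonlinear. Write $\theta_i=(A_i,b_i)$, and consider continuously differentiable rules

$$w_i(t+1)=\phi_i^{\mathcal N}\big(\theta_i,w_i(t),(y_j(t))_{j\in\mathcal N\setminus\{i\}}\big),\qquad \mathcal N=\mathcal N_i(t),$$

$$y_i=\gamma_i(\theta_i,w_i)\in\mathbb R^{d_i},\qquad x_i=\psi_i(\theta_i,w_i),$$

with finite-dimensional states. Let $\theta^0$ be data for which $A$ has full column rank. Call the algorithm *stable at $\theta^0$* if two conditions hold.

1. For $\theta$ near $\theta^0$ there is a state $\bar w(\theta)$, continuous in $\theta$, which is an equilibrium for every graph in $\mathcal G$ and at which all estimates equal $x^*(\theta)$.
2. For $\theta=\theta^0$ there are constants $c$ and $\lambda<1$ such that $|w(t)-\bar w|\le c\lambda^t|w(0)-\bar w|$ on every trajectory starting in some fixed neighborhood of $\bar w$.

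**Theorem 4.** *Suppose a continuously differentiable algorithm is stable at $\theta^0$, and that $A_ix^*\ne b_i$ at $\theta^0$ for every $i$. Then $d_j\ge(m-1)n$ for all $j$, whatever the ranks of the $A_i$.*

**Proof of Theorem 4:** Let $M_{\mathbb G}$ be the Jacobian of the update with respect to $w$ at $(\theta^0,\bar w(\theta^0))$. By condition 2 and the chain rule, every product of $t$ such matrices has norm at most $c\lambda^t$. In particular, $I-M_{\mathbb G}$ is invertible. The implicit function theorem then shows that $\bar w$ is differentiable at $\theta^0$.

Linearize all the rules, let agent $i$ store its data perturbation $\delta\theta_i$, and start from $\delta w=0$. The result is a linear algorithm with $\delta\theta_i$ in the role of $b_i$. Differentiating condition 1 shows that $(\partial\bar w/\partial\theta)\,\delta\theta$ is an equilibrium of this algorithm for every graph in $\mathcal G$, with all estimates equal to

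$$\sum_iF_i\,\delta\theta_i,\qquad F_i=\partial x^*/\partial\theta_i.$$

The bound on products gives uniform convergence to that equilibrium. The proof of Theorem 2 therefore applies with these $F_i$.

To find their ranks, differentiate $A'Ax^*=A'b$ with respect to $\theta_i$:

$$A'A\,\delta x^*=\delta A_i'(b_i-A_ix^*)+A_i'(\delta b_i-\delta A_ix^*).$$

Choose $\delta b_i=\delta A_ix^*$. Since $b_i-A_ix^*\ne0$, the remaining term ranges over all of $\mathbb R^n$ as $\delta A_i$ varies. Thus every $F_i$ has rank $n$, and $d_j\ge(m-1)n$. ∎

For example, let each agent hold one equation. With $n$ agents and $A$ nonsingular, the basic algorithm of [1] uses messages of length $n$. With one more agent and generic data, every smooth stable algorithm needs length at least $n^2$.

## VIII. Fixed Neighbor Graphs

It is remarked in [1] that the scaling can be improved when the graph is both fixed and bidirectional. For linear algorithms, fixing the graph is not enough. The obstacle is that an agent cannot tell whether a contribution has reached it once or twice.

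**Theorem 5.** *Suppose the estimates of a linear algorithm converge to $x^*$ for every $b$ and every constant graph in $\mathcal G$. Then $d_j\ge(r-7n)/4$ for all $j$. In the full rank case, $d_j\ge(m-7)n/4$.*

The proof uses a standard fact about the field $\mathbb R(z)$ of rational functions. For a subspace $\mathcal U$ of row vectors over $\mathbb R(z)$, let $\mathcal U^1$ be the real space of values at $z=1$ of those members that have no pole there.

**Lemma 4.** $\dim_{\mathbb R}\mathcal U^1=\dim_{\mathbb R(z)}\mathcal U$.

**Proof of Lemma 4:** Take a matrix whose rows form a basis of $\mathcal U$. Among its nonsingular maximal square submatrices, choose one whose determinant has the least order at $z=1$, and multiply on the left by its inverse. By Cramer's rule, the new basis matrix has no pole at $1$. It also contains an identity submatrix, so each member of $\mathcal U$ without a pole at $1$ has coordinates without a pole there. The rows of the new matrix, evaluated at $1$, are therefore a basis of $\mathcal U^1$. ∎

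**Proof of Theorem 5:** Fix $j$ and two other agents $i_1,i_2$, and set the vectors $b_i$ of these three agents to zero. Let $\mathcal I$ be the set of remaining agents. In this proof $b$ is the stack of the $b_k$, $k\in\mathcal I$, and $F$ is the block row of the corresponding $F_k$. For $\mathcal A\subset\mathcal I$, let $F_{\mathcal A}$ be $F$ with the blocks outside $\mathcal A$ set to zero.

For sets with $\mathcal A\cup\mathcal B=\mathcal I$, consider the following strongly connected graph, in which self-arcs are understood:

- each agent in $\mathcal I$ hears $j$;
- agent $i_1$ hears $j$ and $\mathcal A$, and agent $i_2$ hears $j$ and $\mathcal B$;
- agent $j$ hears $i_1$ and $i_2$.

Let $\hat o(z)=\sum_tz^t\operatorname{column}\{x_j(t),y_j(t)\}$. Taking generating functions in (2) and eliminating the other agents gives

$$\hat o=(U_{\mathcal A}+V_{\mathcal B})b+\Gamma\hat o.$$

All three matrices are rational in $z$, and $\Gamma(0)=0$, so $I-\Gamma$ is invertible over $\mathbb R(z)$. The matrix $U_{\mathcal A}$ accounts for the paths from $\mathcal A$ through $i_1$ to $j$. It has $n+d_j$ rows, does not depend on $\mathcal B$, and vanishes outside the blocks in $\mathcal A$. The corresponding statements hold for $V_{\mathcal B}$.

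Let $\mathcal U_{\mathcal A}$ and $\mathcal V_{\mathcal B}$ be the row spaces of these two matrices over $\mathbb R(z)$. Then $(1-z)\sum_tz^tx_j(t)=X(z)b$, where the rows of $X$ lie in $\mathcal U_{\mathcal A}+\mathcal V_{\mathcal B}$. Since $x_j(t)\to Fb$, Abel's theorem gives $X(z)\to F$ as $z\uparrow1$. Hence the rows of $F$ lie in

$$\mathcal L=(\mathcal U_{\mathcal A}+\mathcal V_{\mathcal B})^1.$$

If $\mathcal A$ and $\mathcal B$ are complementary, the two summands have disjoint supports, so poles cannot cancel between them. Thus the rows of $F_{\mathcal A}$ lie in $\mathcal U_{\mathcal A}^1$, and those of $F_{\mathcal B}$ lie in $\mathcal V_{\mathcal B}^1$. Since every set has a complement, these two conclusions hold for all $\mathcal A$ and all $\mathcal B$.

Next let $\mathcal A\cup\mathcal B=\mathcal I$ and $\mathcal A\cap\mathcal B=\{k\}$. Then $\mathcal L$ contains the rows of $F_{\mathcal A}+F_{\mathcal B}-F=F_{\{k\}}$. Let $\pi$ be the map that deletes block $k$, and put

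$$f(\mathcal A,k)=\dim(\mathcal U_{\mathcal A}^1\cap\ker\pi),\qquad g(\mathcal B,k)=\dim(\mathcal V_{\mathcal B}^1\cap\ker\pi).$$

The space $\mathcal L\cap\ker\pi$ has dimension at least $r_k$. The space $\pi\mathcal L$ contains $\pi\mathcal U_{\mathcal A}^1$ and $\pi\mathcal V_{\mathcal B}^1$, which have disjoint supports. By Lemma 4,

$$\dim\mathcal U_{\mathcal A}+\dim\mathcal V_{\mathcal B}\ \ge\ \dim\mathcal L\ \ge\ r_k+\big(\dim\mathcal U_{\mathcal A}-f(\mathcal A,k)\big)+\big(\dim\mathcal V_{\mathcal B}-g(\mathcal B,k)\big).$$

Therefore

$$f(\mathcal A,k)+g(\mathcal B,k)\ge r_k.\tag{11}$$

Subspaces supported on different blocks are independent. So $\sum_kf(\mathcal A,k)\le n+d_j$ for each $\mathcal A$, and likewise for $g$. For each $k$ there are $2^{|\mathcal I|-1}$ pairs $(\mathcal A,\mathcal B)$ to which (11) applies, and in each pair either set determines the other. Summing (11) over all $k$ and all these pairs gives

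$$2^{|\mathcal I|-1}\sum_{k\in\mathcal I}r_k\le2\cdot2^{|\mathcal I|}(n+d_j).$$

Since $\sum_{k\in\mathcal I}r_k\ge r-3n$, it follows that $d_j\ge(r-7n)/4$. ∎

## IX. Concluding Remarks

For linear time-invariant algorithms on switching directed graphs, the scaling problem identified in [1] cannot be removed. In the full rank case, the least message length is $mn$ when receivers do not distinguish senders. It is $(m-1)n$ when they do and convergence is uniform.

Three questions remain. One is the exact length on fixed directed graphs, which in the full rank case lies between $(m-7)n/4$ and $(m-1)n$. Another is how far Theorem 2 survives without uniform convergence. The third is whether length $(m-1)n$ can be attained with private matrices $A_i$ and no shared parameter such as $\beta$.

## References

[1] S. Mou, J. Liu and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Automat. Control*, vol. 60, 2015. arXiv:1503.00808.

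[2] J. Liu, A. S. Morse, A. Nedić and T. Başar, "Exponential convergence of a distributed algorithm for solving linear algebraic equations," *Automatica*, vol. 83, 2017. arXiv:1701.00554, §6.4.

[3] X. Wang, J. Zhou, S. Mou and M. J. Corless, "A distributed algorithm for least square solutions of linear equations," arXiv:1709.10157.

[4] A. Nedić, A. Olshevsky and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[5] K. Topley and V. Krishnamurthy, "Average-consensus algorithms in a deterministic framework," arXiv:1106.4346.

[6] L. Liang, Y. Song and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[7] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[8] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," *Proc. 53rd Allerton Conf.*, 2015.

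[9] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Math. Program.*, vol. 182, 2020.

[10] Y. Malitsky and M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," *Math. Program.*, vol. 201, 2023. arXiv:2108.02897.

[11] S. Dolev, M. G. Gouda and M. Schneider, "Memory requirements for silent stabilization," *Acta Informatica*, vol. 36, 1999.

[12] A. Korman, S. Kutten and D. Peleg, "Proof labeling schemes," *Distributed Computing*, vol. 22, 2010.

[13] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.
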